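# Generalized quantile processes beyond Donsker classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known limit theorems for generalized quantile processes assume a Donsker class of sets, which excludes the convex sets in dimension $d\ge3$. We show that a limit theory survives once the empirical concentration function is centred at its mean. For every Glivenko–Cantelli class, at a fixed level, the centred function is approximated in law by a penalized supremum of a Gaussian process. It has the classical normal limit if and only if the optimal sets of two independent samples merge. For nested population sets we prove a uniform Bahadur–Kiefer approximation with no entropy condition. Under smoothness, margin and moment conditions on a density with convex level sets, the centred volume process of convex sets converges to a Brownian bridge on compact subintervals of $(0,1)$, in every dimension. Finally, let $d\ge3$ and let the density have a flat convex top containing an ellipsoid of mass larger than $\alpha$. Then the smallest convex set with empirical mass $\alpha$ asymptotically coincides with the minimum volume ellipsoid of the same sample, and we find the limit law of its centred volume.

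*Keywords:* Affine surface area; Bahadur–Kiefer approximation; Concentration function; Glivenko–Cantelli class; Minimum volume set

## 1. Introduction

This paper studies generalized quantiles and minimum volume sets (MV-sets) in classes that are too rich for the empirical central limit theorem.

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with law $F$. Let $F_n$ be the empirical measure, $\nu_n=n^{1/2}(F_n-F)$, and $d_F(C,D)=F(C\Delta D)$. Given a class $\mathbb C$ of measurable sets and a real function $\lambda$ on it, put
$$V(\alpha)=\inf\{\lambda(C):C\in\mathbb C,\ F(C)\ge\alpha\},\qquad 0<\alpha<1,$$
and define $V_n(\alpha)$ likewise from $F_n$. Minimizing sets are denoted by $Q(\alpha)$ and $Q_n(\alpha)$. They are the MV-sets when $\lambda$ is Lebesgue measure, Leb. The generalized quantile process is
$$q_n(\alpha)=n^{1/2}(V_n(\alpha)-V(\alpha))/V'(\alpha).$$

Einmahl and Mason (1992), extending work of Grübel (1988) on the shorth, found the limit of $q_n$ for Donsker classes. Under their conditions it is a Brownian bridge if the minimizers are unique. Otherwise it involves the supremum of a Gaussian process over all minimizers.

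Polonik (1997) bounded the remainder $q_n(\alpha)+\nu_n(Q(\alpha))$ and linked it to the rate $\delta_n$ at which the sets converge. His bound is $(\delta_n\log n)^{1/2}$ for VC-classes. For bracketing entropy of order $\varepsilon^{-r}$ it tends to zero only if $r<1$. Convex sets have $r=(d-1)/2$, and the bound is then $\log n$ for $d=3$ and $n^{(d-3)/(2d+2)}$ for $d\ge4$. The later limit theorems of Berthet and Einmahl (2022) for MV-sets also require Donsker conditions. Han (2021) obtained sharp orders of magnitude for set-indexed empirical processes with $r>1$, but no limit laws.

Beyond Donsker classes $q_n$ can indeed diverge. We show that the divergent part is non-random. Let $\mathbb C_t=\{C\in\mathbb C:\lambda(C)\le t\}$, and consider the concentration functions
$$H(t)=\sup_{C\in\mathbb C_t}F(C),\qquad H_n(t)=\max_{C\in\mathbb C_t}F_n(C),\qquad \bar H_n(t)=EH_n(t).$$
Then $V_n(\alpha)=\inf\{t:H_n(t)\ge\alpha\}$. Put $\bar V_n(\alpha)=\inf\{t:\bar H_n(t)\ge\alpha\}$ and
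$$Y_n(t)=n^{1/2}(H_n(t)-\bar H_n(t)),\qquad \bar q_n(\alpha)=n^{1/2}(V_n(\alpha)-\bar V_n(\alpha))/V'(\alpha).\tag{1.1}$$

For unique minimizers, and under the conditions of Sections 2 and 3, these centred processes behave as in the Donsker case. For non-unique minimizers something new happens: only some of them may enter the limit. For convex sets in dimension $d\ge3$, on a sufficiently large flat top of the density, those that enter are exactly the ellipsoids (Theorem 4.2).

Several of the ideas come from elsewhere. Boucheron and Massart (2011) proved concentration of the empirical excess risk. Del Barrio and Loubes (2019) used the Efron–Stein inequality to obtain a central limit theorem for transport costs centred at their mean. The sufficiency parts of Corollary 2.2, and Theorem 3.1, are arguments of this kind. The two-sided bound (2.1) is in the spirit of the relation between variance and chaos in Chatterjee (2014). Affine length selects the limit shape of planar points in convex position (Bárány, 1999), and our packing and covering argument is modelled on the characterization of affine surface area by Ludwig and Reitzner (1999).

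Section 2 treats a fixed level and arbitrary classes. Section 3 gives uniform approximations and passes from $Y_n$ to $\bar q_n$. Section 4 deals with convex sets, and Section 5 discusses uses and limitations. All proofs are in Section 6.

## 2. Limit theorems at a fixed level

Throughout, the suprema and the choices of optimal sets that occur are assumed measurable. For the concrete classes below this follows from measurable selection. The letters $K,c$ denote positive constants that do not depend on $n$. Put
$$\varepsilon_n=E\|F_n-F\|_{\mathbb C},\qquad \|F_n-F\|_{\mathbb C}=\sup_{C\in\mathbb C}|F_n(C)-F(C)|.$$
The class is *Glivenko–Cantelli* (GC) if $\varepsilon_n\to0$. By Jensen's inequality $\varepsilon_n$ is non-increasing, $n\varepsilon_n$ is non-decreasing, and $H\le\bar H_n\le H+\varepsilon_n$.

Fix $t$ with $\mathbb C_t\ne\emptyset$ and write $h=H(t)$. Let $C_n(t)$ be any maximizer of $F_n$ over $\mathbb C_t$. The set $Q_n(H_n(t))$, when it exists, is one choice. With $C_n'(t)$ an independent copy, let
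$$s_n=E\,d_F(C_n(t),C_n'(t)).$$

**Theorem 2.1.** *For all $F,\mathbb C,\lambda$ and $n$,*
$$\tfrac14s_n-2\varepsilon_n\le h(1-h)-\operatorname{Var}Y_{n+1}(t)\le\tfrac12s_n+3\varepsilon_n.\tag{2.1}$$
*For a measurable set $Q$ put $\Delta_n=E\,d_F(C_n(t),Q)$ and $\rho_n^2=E(Y_n(t)-\nu_n(Q))^2$. Then*
$$\rho_{n+1}^2\le\Delta_n+2\varepsilon_n,\tag{2.2}$$
*and if $F(Q)=h$, also $\Delta_n\le\rho_{n+1}+3\varepsilon_n$.*

**Corollary 2.2.** *Let $\mathbb C$ be a GC-class and $0<h<1$.*

(a) *$Y_n(t)$ converges in law to $N(0,h(1-h))$ if and only if $s_n\to0$.*

(b) *Let $F(Q)=h$. Then $Y_n(t)=\nu_n(Q)+o_P(1)$ if and only if $d_F(C_n(t),Q)=o_P(1)$.*

Thus, after centring, the link that Polonik found between the sets and the Bahadur–Kiefer approximation becomes an equivalence. The next result needs neither uniqueness nor consistency.

**Theorem 2.3.** *Let $\mathbb C$ be a GC-class and $\theta>0$. There are a finite partition $A_1,\dots,A_k$ of $\mathbb R^d$ with $F(A_j)>0$, and non-random functions $\psi_n$ on $\mathbb C_t$, such that for all large $n$, with probability at least $1-\theta$,*
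$$\Big|Y_n(t)-\sup_{C\in\mathbb C_t}\Big\{\sum_{j=1}^kF(C\mid A_j)\,\nu_n(A_j)-\psi_n(C)\Big\}\Big|\le\theta.$$

**Remark.** Let $G$ denote the $F$-Brownian bridge. The supremum is Lipschitz in $(\nu_n(A_j))_{j\le k}$, uniformly in $n$, and the partition does not depend on $n$. So $\nu_n$ may be replaced by $G$ in law, with an error tending to zero. The richness of the class is absorbed by the penalty $\psi_n$.

## 3. Bahadur–Kiefer approximations without entropy conditions

We use the following assumption.

(A1) $V$ is strictly increasing on $(0,1)$ and is attained by nested sets $Q(\alpha)$ with $F(Q(\alpha))=\alpha$.

Then $H(V(\alpha))=\alpha$ and $\varepsilon_n\ge cn^{-1/2}$. Also $\alpha\mapsto\nu_n(Q(\alpha))$ is a uniform empirical process, up to its values at the jumps.

**Theorem 3.1.** *Assume* (A1). *Let $J\subset(0,1)$ be an interval and let*
$$\delta_n\ge\varepsilon_n+E\sup_{\alpha\in J}d_F\big(C_n(V(\alpha)),Q(\alpha)\big).\tag{3.1}$$
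*Then*
$$\sup_{\alpha\in J}|Y_n(V(\alpha))-\nu_n(Q(\alpha))|=O_P\big((\delta_n\log n)^{1/2}\big).$$
*In particular, if $\delta_n\log n\to0$, then $Y_n\circ V$ converges weakly in $\ell^\infty(J)$ to a Brownian bridge.*

The bound has the form that Polonik (1997, Theorem 4.2) obtained for VC-classes. The condition $\delta_n\log n\to0$ cannot be weakened to boundedness.

**Proposition 3.2.** *There are $F$, $\lambda$ and a GC-class satisfying* (A1)*, with unique minimizers, such that* (3.1) *holds for $J=(0,1)$ with $\delta_n=O(1/\log n)$, but $Y_n\circ V$ does not converge in $\ell^\infty(J)$ to a Brownian bridge.*

To invert $H_n$ we need the slope of $\bar H_n$ on intervals of length $n^{-1/2}$. This does not follow from $\bar H_n\to H$, since $\bar H_n-H$ may be much larger than $n^{-1/2}$. We obtain the slope by dilating the distribution instead of the sets.

(A2) $\lambda=\mathrm{Leb}$, and $\mathbb C$ is invariant under the maps $x\mapsto sx$, $s>0$.

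(A3) $F$ has a bounded, locally Lipschitz density $f$ with $F\{f=\mu\}=0$ for all $\mu$. The sets $\Gamma(\mu)=\{f\ge\mu\}$, $0<\mu<\sup f$, lie in $\mathbb C$. The Fisher information for scale, $I=\int_{\{f>0\}}g^2/f$ with $g(x)=d\,f(x)+x\cdot\nabla f(x)$, is finite.

Define $\mu_\alpha$ by $F(\Gamma(\mu_\alpha))=\alpha$. Then $\mu_\alpha$ is continuous, (A1) holds with $Q(\alpha)=\Gamma(\mu_\alpha)$, and $V'(\alpha)=1/\mu_\alpha$. For a compact interval $J\subset(0,1)$ we also use Polonik's regularity conditions.

(A4) For $\alpha$ in a neighbourhood of $J$, the map $\alpha\mapsto\mu_\alpha$ is Lipschitz, and $F\{|f-\mu_\alpha|\le x\}\le Kx^\gamma$ for all $x>0$ and some fixed $\gamma>0$.

**Theorem 3.3.** *Let $\mathbb C$ be a GC-class and assume* (A2) *and* (A3).

(a) *For each $\alpha\in(0,1)$, $\bar q_n(\alpha)=-\nu_n(Q(\alpha))+o_P(1)$.*

(b) *If* (A4) *also holds, then*
$$\sup_{\alpha\in J}|\bar q_n(\alpha)+\nu_n(Q(\alpha))|=O_P\Big(\big(\varepsilon_n^{\gamma/(1+\gamma)}\log n\big)^{1/2}\Big).$$

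The last bound tends to zero for every finite entropy exponent $r$.

## 4. Minimum volume convex sets

In this section $\mathbb C$ is the class of compact convex subsets of $\mathbb R^d$, $d\ge2$, and $\lambda=\mathrm{Leb}$. It is a GC-class for every $F$ with a density (Ranga Rao, 1962).

**Corollary 4.1.** *Assume* (A3)*,* (A4) *and $E|X_1|^p<\infty$ for some $p>0$.*

(a) *$\bar q_n$ converges weakly in $\ell^\infty(J)$ to a Brownian bridge.*

(b) *If $d\ge4$, $\gamma=1$ and $f$ has compact support, the remainder in Theorem* 3.3(b) *is $O_P(n^{-1/(2d+2)}(\log n)^{1/2})$.*

(c) *If $d\ge4$ and $F$ is normal, then $V(\alpha)-\bar V_n(\alpha)\ge cn^{-4/(d+5)}$ for large $n$. Hence $q_n(\alpha)\to-\infty$ in probability.*

We turn to non-unique minimizers.

(A5) $F$ has a density $f\le\mu$, and $\Gamma=\{f=\mu\}$ is a convex body. The number $\alpha>0$ is smaller than the $F$-measure of the largest ellipsoid in $\Gamma$.

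For the uniform distribution on a ball this allows every $\alpha\in(0,1)$. Under (A5) we have $V(\alpha)=\alpha/\mu$, and every convex subset of $\Gamma$ with mass $\alpha$ is an MV-set.

Let $\mathcal E$ be the family of ellipsoids $E\subset\Gamma$ with $F(E)=\alpha$. Put
$$\xi_n=\sup_{E\in\mathcal E}\nu_n(E),\qquad \xi=\max_{E\in\mathcal E}G(E).$$
The last maximum is almost surely attained at a single ellipsoid $E^*$ (Kim and Pollard, 1990, Lemma 2.6). Let $Q_n^e(\alpha)$ be a minimum volume ellipsoid with empirical mass at least $\alpha$ (Rousseeuw, 1985), and let $V_n^e(\alpha)$ be its volume. We write $d_H$ for the Hausdorff distance.

**Theorem 4.2.** *Let $d\ge3$ and assume* (A5).

(a) *$q_n(\alpha)\to-\infty$ in probability, while*
$$\bar q_n(\alpha)=-(\xi_n-E\xi_n)+o_P(1)\ \longrightarrow\ E\xi-\xi\quad\text{in law}.$$

(b) *$V_n^e(\alpha)-V_n(\alpha)$ equals a non-random sequence plus $o_P(n^{-1/2})$.*

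(c) *$d_H(Q_n(\alpha),Q_n^e(\alpha))\to0$ in probability, and both sets converge in law to $E^*$.*

**Remark.** In the plane the convex subsets of $\Gamma$ form a Donsker class, and all of those with mass $\alpha$ compete on the scale $n^{-1/2}$. From dimension three on there are two scales. On the larger one, a convex set gains mass by fitting its boundary to the data, and this forces it to be nearly an ellipsoid. Affine invariance makes the expected gain exactly the same for all members of $\mathcal E$ in the interior of $\Gamma$. The choice among them is therefore left to the fluctuations of order $n^{-1/2}$.

## 5. Uses and limitations

The centring is equivariant. Suppose that $F$ is the image of $F_0$ under an affine map with determinant $\Delta$. For convex sets we then have $\bar V_n=|\Delta|\bar V_{n,0}$, and $\bar V_{n,0}$ can be simulated if $F_0$ is known. Under the assumptions of Corollary 4.1, $V_n(\alpha)/\bar V_{n,0}(\alpha)$ is a root-$n$ consistent and asymptotically normal estimator of $|\Delta|$ in every dimension. The same corollary supplies bands for the generalized QQ-plot of $V_n$ against $\bar V_{n,0}$.

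For general $F$ we do not estimate $V-\bar V_n$, so the results give no root-$n$ confidence interval for $V(\alpha)$ itself. Theorem 4.2 holds jointly for finitely many $\alpha$, but we do not prove it uniformly in $\alpha$. It also says nothing about values of $\alpha$ too large for an ellipsoid to fit in $\Gamma$.

## 6. Proofs

**Proof of Theorem 2.1.** Let $M_n=nH_n(t)$. Let $U$ be the union of all maximizers of $F_n$ over $\mathbb C_t$, and put $p(x)=P(x\in U)$ and $u=EF(U)$. Counts are integers, so
$$M_{n+1}=M_n+1_U(X_{n+1}).\tag{6.1}$$
By exchangeability, $(n+1)u$ is the expected number of points among $X_1,\dots,X_{n+1}$ whose deletion lowers the maximum. Such points lie in every maximizer, so there are at most $M_{n+1}$ of them. Hence $u\le h+\varepsilon_n$. On the other hand, $u\ge EF(C_n(t))\ge\bar H_n(t)-\varepsilon_n\ge h-\varepsilon_n$. Therefore
$$|u-h|\le\varepsilon_n,\qquad EF(U\setminus C_n(t))\le2\varepsilon_n.\tag{6.2}$$
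Put $\sigma=\int p(1-p)\,dF$. Then $2\sigma=E\,d_F(U,U')$ for an independent copy $U'$, so $|2\sigma-s_n|\le4\varepsilon_n$.

Let $w_k$ be the variance of the part of degree $k$ in the Hoeffding decomposition of $Y_{n+1}(t)$ (Efron and Stein, 1981). The sum $\sum_kkw_k$ equals the sum over $i$ of the expected conditional variances given all observations but the $i$th. So (6.1) gives
$$w_1=\operatorname{Var}_Fp=u(1-u)-\sigma,\qquad \sum_kkw_k=E[F(U)(1-F(U))]\le u(1-u).$$
Thus $\sum_{k\ge2}w_k\le\sigma/2$, and
$$\sigma/2\le u(1-u)-\operatorname{Var}Y_{n+1}(t)\le\sigma.$$
With (6.2) this proves (2.1).

The same decomposition, applied to $Y_{n+1}(t)-\nu_{n+1}(Q)$, gives
$$\operatorname{Var}_F(p-1_Q)\le\rho_{n+1}^2\le E\,d_F(U,Q).$$
The upper bound and (6.2) yield (2.2). The lower bound yields $E\,d_F(U,Q)=\int|p-1_Q|\,dF\le\rho_{n+1}+|u-F(Q)|$, and hence the last assertion. □

**Proof of Corollary 2.2.** (a) Suppose $s_n\to0$. By Fubini's theorem there are non-random sets $Q^n$ with $E\,d_F(C_n(t),Q^n)\le s_n$. Then $F(Q^n)\to h$, and (2.2) reduces the claim to the binomial central limit theorem. Conversely, the normal limit implies $\liminf\operatorname{Var}Y_n(t)\ge h(1-h)$, so $s_n\to0$ by (2.1).

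(b) By the bounded differences inequality, $Y_n(t)-\nu_n(Q)$ is sub-Gaussian uniformly in $n$. So it is $o_P(1)$ if and only if $\rho_n\to0$. Now apply Theorem 2.1. □

**Proof of Theorem 2.3.** We first recall why a GC-class is totally bounded for $d_F$. Otherwise there is a separated sequence $C_l$ whose indicators converge weakly in $L^2(F)$ to a function $\varphi$ that is not an indicator. Let $D=\{\varphi>0\}$. As $l\to\infty$, the variables $\prod_{i\le n}1\{X_i\in C_l\cup D^c\}$ converge weakly in $L^2$ to a positive variable. So almost surely infinitely many $C_l$ contain all sample points in $D$. This gives $\varepsilon_n\ge F(D)-\int\varphi\,dF>0$ for all $n$, a contradiction.

Let $\eta=\theta^3/32$. Take the partition generated by a finite $\eta$-net of $\mathbb C$, merging null cells with another cell. Let $N=(N_j)$ be the vector of cell counts. Apply the Efron–Stein inequality conditionally on the cell of each observation. The set $U$ in (6.1) is within $\eta+F(U\setminus C_n(t))$ of a union of cells. Using (6.2) with $n-1$ in place of $n$, we get
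$$E\operatorname{Var}(M_n\mid N)\le n(\eta+2\varepsilon_{n-1}).\tag{6.3}$$

Let $\omega$ consist of $k$ independent i.i.d. sequences with laws $F(\cdot\mid A_j)$, independent of $N$. Form the sample from the first $N_j$ terms of the $j$th sequence, and write $M_n=M(N,\omega)$. Let $S_\omega(C)$ count the points in $C$ when the first $\lfloor nF(A_j)\rfloor$ terms are used instead.

By the conditional Jensen inequality, $\mathbb C$ is GC for each $F(\cdot\mid A_j)$. Since $N_j-nF(A_j)=n^{1/2}\nu_n(A_j)=O_P(n^{1/2})$, it follows that
$$M(N,\omega)=\sup_{C\in\mathbb C_t}\Big\{S_\omega(C)+n^{1/2}\sum_jF(C\mid A_j)\nu_n(A_j)\Big\}+o_P(n^{1/2}).$$

Let $\omega'$ be an independent copy of $\omega$. By (6.3), for large $n$ we have $|M(N,\omega)-M(N,\omega')|\le\theta n^{1/2}/2$ with probability at least $1-\theta/2$. So with probability at least $1-\theta$, $M(N,\omega)$ is within $\theta n^{1/2}$ of the above supremum formed with $S_{\omega'}$. By Fubini's theorem this remains true for some fixed value of $\omega'$. Put $\psi_n(C)=n^{-1/2}(n\bar H_n(t)-S_{\omega'}(C))$. □

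**Lemma 6.1.** *Let $Q\in\mathbb C$, and let $\mathbb D\subset\mathbb C$ be non-empty with $d_F(C,Q)\le\delta$ for all $C\in\mathbb D$. Put $R=\max_{C\in\mathbb D}n(F_n(C)-F_n(Q))$. Then, with a universal $K$,*
$$P\Big(|R-ER|>K\big((n(\delta+\varepsilon_n)x)^{1/2}+x\big)\Big)\le Ke^{-x},\qquad x>0.$$

**Proof.** Talagrand (1996, Theorem 1.4) shows that for functions $\varphi$ bounded by one, $\sup_\varphi\sum_i\varphi(X_i)$ deviates from its mean by more than $K((vx)^{1/2}+x)$ with probability at most $Ke^{-x}$. Here $v=E\sup_\varphi\sum_i\varphi^2(X_i)$. Take $\varphi=1_C-1_Q$. Then $\varphi^2=(1-2\cdot1_Q)\varphi$, and the sign factor does not depend on $C$. Symmetrization followed by desymmetrization gives $v\le3n\delta+8n\varepsilon_n$. □

**Proof of Theorem 3.1.** Fix $L\ge2$, and let $A$ be the event that the supremum in (3.1) is at most $L\delta_n$. Then $P(A)\ge1-1/L$. Put
$$R(\alpha)=n\big(H_n(V(\alpha))-F_n(Q(\alpha))\big).$$
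Let $R^L(\alpha)$ be the same maximum restricted to sets within $L\delta_n$ of $Q(\alpha)$. The two variables agree on $A$.

Both have standard deviation at most $K(nL\delta_n)^{1/2}$. For $R^L$ this is Lemma 6.1. For $R$ it follows from (2.2), since one more observation changes $R$ by at most one. As $P(A)\ge1/2$, their means also differ by at most $K(nL\delta_n)^{1/2}$. Lemma 6.1 now gives
$$P\big(A,\ |R(\alpha)-ER(\alpha)|>K(nL\delta_n\log n)^{1/2}\big)\le Kn^{-3}.$$
By Fatou's lemma the same holds for the one-sided limits in $\alpha$, which exist by monotonicity.

Divide $J$ by $O(n)$ points so that $\bar H_n(V(\alpha))+\alpha$ increases by at most $1/n$ on each open interval $(a,b)$ between them. For $\alpha\in(a,b)$,
$$R(a+)-N_{ab}\le R(\alpha)\le R(b-)+N_{ab},$$
where $N_{ab}$ counts the observations in $Q(b-)\setminus Q(a+)$. Also $ER$ varies by at most one on $(a,b)$. The sets counted have mass at most $1/n$, so $\max N_{ab}=O_P(\log n)$. A union bound completes the proof. □

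**Proof of Proposition 3.2.** Let $F$ be uniform on $[0,1]^2$, let $Q(\alpha)=[0,\alpha]\times[0,1]$, and put $\lambda(Q(\alpha))=\alpha$. Let $D_j$ be the set of numbers in $[0,1]$ whose $j$th binary digit is one. For $k\ge4$ and $1\le j\le2^k$ put $\alpha_{kj}=\frac12+2^{-k}+j8^{-k}$, and add to the class the sets
$$C_{kj}=Q(\alpha_{kj}-1/k)\cup\big((\alpha_{kj}-1/k,\ \alpha_{kj}+1/k]\times D_j\big),\qquad \lambda(C_{kj})=t_{kj}:=\alpha_{kj}+2^{-7k}.$$
Then $F(C_{kj})=\alpha_{kj}$ and $d_F(C_{kj},Q(\alpha_{kj}))=1/k$. Moreover $V(\alpha)=\alpha$, and only $Q(\alpha)$ attains it.

There are at most $2^{n^{1/3}+1}$ added sets with $k\le n^{1/3}$. The others differ from $Q(1/2)$ only inside one strip of width $O(n^{-1/3})$. Hence $\|F_n-F\|_{\mathbb C}\le Kn^{-1/3}$ with probability $1-O(1/n)$. On this event a maximizer at level $\alpha$ has mass at least $\alpha-2Kn^{-1/3}$. It is therefore some $Q(\beta)$, or some $C_{kj}$ with $k\ge c\log n$. This gives $\delta_n=O(1/\log n)$.

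Now let $n=2^{12k}$. Every added set in $\mathbb C_{t_{kj}}$ other than $C_{kj}$ has mass at most $\alpha_{kj}-n^{-1/4}$. So on the same event, for large $k$,
$$H_n(t_{kj})=\max\{F_n(Q(t_{kj})),F_n(C_{kj})\}.$$
In particular $n^{1/2}(\bar H_n(t_{kj})-t_{kj})\to0$ uniformly in $j$.

Condition on the first coordinates of the sample. The $2^k$ variables $n^{1/2}(F_n(C_{kj})-F_n(Q(t_{kj})))$ are then independent, shifted and scaled symmetric binomials. Uniformly in $j$, their means are $o_P(1)$ and their variances are $(1+o_P(1))/(2k)$. Their maximum thus exceeds a positive constant with probability tending to one. So does $\max_j\{Y_n(t_{kj})-\nu_n(Q(t_{kj}))\}$. But $t_{kj}\to1/2$ uniformly in $j$, and $Y_n(1/2)=\nu_n(Q(1/2))+o_P(1)$ by (2.2). Hence $Y_n$ is not asymptotically equicontinuous. □

We shall use the following fact twice. Let $\zeta_n$ be tight and $\mu>0$. If for every real $y$
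$$n^{1/2}\big(H_n(\bar V_n(\alpha)+yn^{-1/2}/\mu)-\alpha\big)=y+\zeta_n+o_P(1),\tag{6.4}$$
then $\mu n^{1/2}(V_n(\alpha)-\bar V_n(\alpha))=-\zeta_n+o_P(1)$. This follows from the monotonicity of $H_n$, on taking $y$ in a fine finite grid.

**Proof of Theorem 3.3.** If $\mathrm{Leb}(C)\le V(\alpha)$, then $\int_{C\Delta Q(\alpha)}|f-\mu_\alpha|\,dx\le\alpha-F(C)$. For a maximizer the right side is at most $2\|F_n-F\|_{\mathbb C}$. As in Polonik (1997, Lemma 3.2), this gives for all $x>0$
$$d_F(C_n(V(\alpha)),Q(\alpha))\le F\{|f-\mu_\alpha|\le x\}+2x^{-1}\|F_n-F\|_{\mathbb C}\sup f.$$
So (3.1) holds on $(0,1)$ with some $\delta_n\to0$. Under (A4) it holds on a neighbourhood of $J$ with $\delta_n=K\varepsilon_n^{\gamma/(1+\gamma)}$, and then $\delta_{n-1}=O(\delta_n)$.

Next we find the slope of $\bar H_n$. The density of $e^{-s}X_1$ is $f_s(x)=e^{ds}f(e^sx)$. Since $g$ is integrable, $s\mapsto f_s$ is differentiable in $L^1$, with derivative $g$ at $s=0$, and $\int g=0$. By (A2), $n\bar H_n(e^{ds}t)$ is the integral of the bounded symmetric function $M_n=nH_n(t)$ against $f_s^{\otimes n}$. Differentiating and using (6.1), we obtain
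$$d\,t\,\bar H_n'(t)=\int p\,g\,dx,$$
where $p$ is as in the proof of Theorem 2.1, for sample size $n-1$.

For $t=V(\alpha)$ we have $H(e^{ds}t)\ge\int_{Q(\alpha)}f_s$, with equality at $s=0$. Hence $d\,t\,\mu_\alpha=\int_{Q(\alpha)}g$. Since $g=0$ almost everywhere on $\{f=0\}$, the Cauchy–Schwarz inequality and (6.2) give
$$|\bar H_n'(V(\alpha))-\mu_\alpha|\le\frac{(2I\delta_{n-1})^{1/2}}{d\,V(\alpha)}.\tag{6.5}$$
Also, for large $n$, $\bar H_n(\bar V_n(\alpha))=\alpha$ and $V(\alpha-\varepsilon_n)\le\bar V_n(\alpha)\le V(\alpha)$.

By (6.5) and (2.2), relation (6.4) holds with $\mu=\mu_\alpha$ and $\zeta_n=\nu_n(Q(\alpha))$. This proves (a).

For (b) put $r_n=(\delta_n\log n)^{1/2}$ and
$$t_\pm=\bar V_n(\alpha)+n^{-1/2}\big(-\nu_n(Q(\alpha))\pm Lr_n\big)/\mu_\alpha.$$
Uniformly in $\alpha\in J$ we have $t_\pm=V(\beta_\pm)$ with $\beta_\pm-\alpha=O_P(\delta_n)$. The uniform empirical process oscillates by $O_P(r_n)$ over such distances. Theorem 3.1 and (6.5) therefore give, uniformly in $\alpha\in J$,
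$$n^{1/2}(H_n(t_\pm)-\alpha)=\pm Lr_n(1+o_P(1))+O_P(r_n).$$
The asymptotic bound on the last term does not depend on $L$. For large $L$ it follows that $t_-\le V_n(\alpha)\le t_+$ on $J$ with probability close to one. □

**Proof of Corollary 4.1.** For bounded $f$, the convex subsets of a ball of radius $R$ have $\varepsilon$-bracketing entropy at most $K(R^d/\varepsilon)^{(d-1)/2}$ (Bronshtein, 1976). Take $R=K\varepsilon^{-1/p}$ and add the complement of the ball to the upper brackets. The entropy of $\mathbb C$ is then polynomial in $1/\varepsilon$, so $\varepsilon_n=O(n^{-c})$. This gives (a).

Bracketing entropy $O(\varepsilon^{-r})$ with $r>1$ implies $\varepsilon_n=O(n^{-1/(1+r)})$ (Han, 2021, Theorem 2.3). This gives (b).

For (c) we may take $F$ standard normal, so that $Q(\alpha)$ is a ball. In a concentric ball choose $2k$ disjoint congruent caps of height $b$, with $k$ of order $b^{-(d-1)/2}$. Choose its radius so that removing $k$ caps leaves volume $V(\alpha)$. Pair the caps, and remove from each pair one with fewer points.

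Each possible result is convex and differs from $Q(\alpha)$ within a shell of width $O(b)$. Its mass is therefore at least $\alpha-Kb^2$. If $nb^{(d+1)/2}\ge1$, the choice raises the expected empirical mass by at least $ck(b^{(d+1)/2}/n)^{1/2}$. Take $b$ to be a small multiple of $n^{-2/(d+5)}$. Then $\bar H_n(V(\alpha))-\alpha\ge cn^{-4/(d+5)}$, locally uniformly in $\alpha$, and (c) follows. □

For the rest of the paper assume $d\ge3$ and (A5). Let $B$ be the unit ball. After an affine map we may suppose that $B$ lies in the interior of $\Gamma$ and that $V(\alpha)=\mathrm{Leb}(B)$.

The affine surface area $\Omega(L)$ of a convex body $L$ is the integral over $\partial L$ of the $(d+1)$th root of the generalized Gauss curvature. The graph of a convex function $u$ contributes $\int(\det\nabla^2u)^{1/(d+1)}dx$, where $\nabla^2u$ is the Alexandrov Hessian. We use two known facts (Lutwak, 1991; Schneider, 2014, Section 10.5). First, $\Omega$ is upper semicontinuous. Second, among convex bodies of given volume it is maximized exactly by the ellipsoids.

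**Lemma 6.2.** *Let $t_n\to V(\alpha)$ be non-random and let $\delta,x>0$. Then $n^{1/2}(\bar H_n(t_n)-\mu t_n)\to\infty$. With probability tending to one, every $C\in\mathbb C_{t_n}$ with $F_n(C)\ge H_n(t_n)-xn^{-1/2}$ satisfies $d_H(C,\mathcal E)<\delta$.*

**Proof.** It suffices to show that every subsequence has a further subsequence along which the assertions hold. All upper limits in $n$ are taken along the given subsequence.

Put $m=d-1$. Let $\Pi_n$ be a Poisson process on $\mathbb R^d$ with constant intensity $n\mu$, and let $Z_n=\Pi_n-n\mu\,\mathrm{Leb}$. Define
$$a_n=E\sup\{Z_n(C):C\in\mathbb C,\ \tfrac12B\subset C\subset2B\}.$$

We use two properties of a family $\mathbb D$ of sets in a fixed bounded region.

(i) $\sup_{\mathbb D}Z_n$ has variance $O(n)$, by the Poincaré inequality for Poisson processes.

(ii) The set function $W\mapsto E\sup_{C\in\mathbb D}Z_n(C\cap W)$ is monotone and finitely subadditive. Indeed, if $C$ is chosen using only the points in $W$, then $Z_n$ of any part of $C$ outside $W$ has mean zero. This gives monotonicity, and subadditivity is clear for disjoint sets.

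*Step 1: $a_n/n^{1/2}\to\infty$.* This is in essence due to Dudley (1979); we give a short proof. For a smooth function $w$ with compact support in $(0,1)^m$, let $N(w)$ be the signed white noise mass between the graphs of $0$ and $w$. Let $\beta(\eta)$ be the supremum of $E\max_{\mathcal W}N$ over finite families $\mathcal W$ of such functions with $\|\nabla^2w\|\le\eta$. Vertical scaling gives $\beta(\eta)=\eta^{1/2}\beta(1)>0$.

Fix a family $\mathcal W$ for $\eta=1$, with expected maximum $b$. Divide the cube into $k^m$ subcubes. Form $\mathcal W_k$ by choosing on each subcube a translate of one of the functions $k^{-2}w(k\,\cdot)$, $w\in\mathcal W$.

White noise is invariant under $(x,y)\mapsto(x,y-w(x))$. So for each $w\in\mathcal W$, the variable $\max_{w'\in\mathcal W_k}(N(w+w')-N(w))$ has mean $k^{(m-2)/2}b\ge b$. Its variance is $O(k^{-2})$. Letting $k\to\infty$ gives $\beta(2)\ge2b$. Thus $2^{1/2}\beta(1)\ge2\beta(1)$, and $\beta(1)=\infty$.

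Adding a function with small Hessian to a fixed small patch of $\partial B$ preserves convexity. The finite-dimensional central limit theorem now proves the claim.

*Step 2: packing.* Let $S=[-s/2,s/2]^m$ and
$$W=\{(x,y):x\in S,\ |y-|x|^2/2|\le\varepsilon s^2\}.$$
Call a convex function $v$ on $2S$ admissible if $|v-|x|^2/2|\le\varepsilon s^2$ there. Put
$$\chi_n(s,\varepsilon)=E\sup_{v\text{ admissible}}Z_n(W\cap\{y\ge v(x)\}),\qquad \chi(s,\varepsilon)=\limsup_n\chi_n(s,\varepsilon)/a_n,$$
$$c_*=\lim_{\varepsilon\downarrow0}\ \limsup_{s\downarrow0}\ s^{-m}\chi(s,\varepsilon).$$

Fix $\varepsilon>0$ and $0\le\theta\le\min(\varepsilon,1/8)$, and put $\eta=\varepsilon^{1/2}+\varepsilon$. Place a ball of radius $1+\theta$ with its lowest point at $(0,-2\varepsilon s^2)$. For small $s$ it contains $W$. All its points satisfy $y\ge-2\varepsilon s^2+(1-\theta)|x|^2/2$.

Let $\ell$ be an affine function supporting an admissible $v$ at $x_0\in S$. Comparing $\ell$ with $v$ at distance $s\min(\varepsilon^{1/2},1/2)$ from $x_0$ gives $|\nabla\ell-x_0|\le K\eta s$. Hence
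$$\ell(x)\le\tfrac12|x|^2-\tfrac12|x-x_0|^2+\varepsilon s^2+K\eta s|x-x_0|.$$
A point of the ball below the graph of $\ell$ therefore has $|x-x_0|\le K\eta s$ and $y=O_\varepsilon(s^2)$. For small $s$, all such points, and $W$ itself, lie within $K_1\eta s$ of $S\times\{0\}$. Here $K_1$ depends only on $d$.

Rotate this picture about the centre of the ball to obtain $k$ copies of $S\times\{0\}$ at mutual distances greater than $2K_1\eta s$. Using grids on small, nearly flat pieces of the sphere, we can arrange that
$$ks^m\ge(1+K\eta)^{-m}\,\Omega(B)\quad\text{for small }s,$$
since $\Omega(B)$ is the area of $\partial B$.

In each copy of $W$ choose a nearly optimal $v$, using only the points in that copy. Intersect the ball with all the corresponding half-spaces $\{y\ge\ell(x)\}$. The result is a convex set $C$ that agrees with the chosen epigraph in each copy of $W$. It differs from the ball only within $O_\varepsilon(s)$ of the sphere. It depends only on the points in the copies of $W$, so
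$$EZ_n(C)\ge k\chi_n(s,\varepsilon)-1.$$

Taking $\varepsilon=d$ and $\theta=0$, and using the definition of $a_n$, we get
$$\chi(s,d)\le Ks^m\quad\text{for small }s.\tag{6.6}$$
In particular $c_*<\infty$.

Next take $\theta=\varepsilon$ small and centre the ball at the origin, so that it lies in $\Gamma$. For small $s$ and large $n$ we have $C\supset B$ and $0<\mathrm{Leb}(C)-t_n\le K\varepsilon$. Cut $C$ by a horizontal hyperplane to make its volume exactly $t_n$. The cut stays in a non-random cap that shrinks as $\varepsilon\to0$, and we place no copies of $W$ in that cap. Letting $s\to0$ and then $\varepsilon\to0$ gives
$$\limsup_na_n^{-1}E\sup\{Z_n(C):C\in\mathbb C,\ C\subset\Gamma,\ \mathrm{Leb}(C)=t_n\}\ge c_*\Omega(B).\tag{6.7}$$

*Step 3: covering.* We claim that for every convex body $L$
$$\lim_{\rho\downarrow0}\limsup_na_n^{-1}E\sup\{Z_n(C):C\in\mathbb C,\ d_H(C,L)\le\rho\}\le c_*\Omega(L).\tag{6.8}$$

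Divide $\partial L$ into finitely many compact pieces that overlap in null sets. We can arrange that each piece is, after a rotation, the graph of the lower boundary function $u$ of $L$ over a compact set $T_0$ in the interior of the projection of $L$.

For compact $T$ near $T_0$, let $\phi(T)$ be the left side of (6.8) with $C$ replaced by its intersection with a thin strip around the graph of $u$ over $T$. The thickness of the strip is immaterial, because the boundary functions converge uniformly as $\rho\to0$. By (ii), $\phi$ is monotone and finitely subadditive. Again by (ii), it suffices to show that
$$\limsup_{s\downarrow0}\sum_S\phi(S)\le c_*\int_{T_0}(\det\nabla^2u)^{1/(m+2)}dx,\tag{6.9}$$
where $S$ runs over the closed cubes of a grid of side $s$ that meet $T_0$.

Put $\kappa=m/(m+2)$. Suppose that $T$ is a box and that $u$ is within $b$ of an affine function on the doubled box. A volume-preserving affine map turns $T$ into a cube of side $s'$ and the tolerance $2b$ into $s'^2$, where $s'^{m+2}=2b\,\mathrm{Leb}(T)$. So when this quantity is small, (6.6) gives
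$$\phi(T)\le K(b\,\mathrm{Leb}(T))^\kappa.\tag{6.10}$$

For a grid cube $S$ we may take $b=Ks^{2-m}\Delta u(S^*)$. Here $\Delta u$ is the distributional Laplacian and $S^*$ is a concentric cube of side $Ks$. To see this, subtract from $u$ a supporting affine function at the centre. The result is non-negative and convex, so on a ball it is bounded by a multiple of its mean over the sphere of twice the radius. That mean is convex in the radius $r$ and vanishes at zero. It is therefore at most $r$ times its derivative, and the divergence theorem gives the bound.

Let $\phi_s$ equal $s^{-m}\phi(S)$ on each cube $S$ in (6.9), and zero elsewhere. By (6.10), $\phi_s\le K(s^{-m}\Delta u(S^*))^\kappa$ on $S$. Thus $\phi_s$ is bounded in $L^{1/\kappa}$, and so it is uniformly integrable. By the reverse Fatou lemma and Alexandrov's theorem, (6.9) follows once we show that
$$\limsup_{s\downarrow0}\phi_s(x)\le c_*(\det A)^{1/(m+2)}\tag{6.11}$$
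at each $x$ where $u$ has a second-order expansion, with Hessian $A$.

Suppose $\det A>0$. Move $x$ to the origin, subtract the affine part of $u$, and apply the map
$$(z,y)\mapsto\big((\det A)^{-1/(2m+4)}A^{1/2}z,\ (\det A)^{-1/(m+2)}y\big).$$
It preserves volume and sends the osculating paraboloid to $y=|z|^2/2$. Cover the image of $S$ by $(1+O(\tau))\tau^{-m}(\det A)^{1/(m+2)}$ cubes of side $\tau s$. For fixed $\tau,\varepsilon$ and small $s$, the transformed $u$ is within $\varepsilon(\tau s)^2/2$ of the paraboloid on each doubled cube. After a translation and a shear, each cube therefore contributes at most $\chi(\tau s,\varepsilon)$. Let $s\to0$, and then $\varepsilon,\tau\to0$. This gives (6.11).

Suppose $\det A=0$. Cover $S$ by $K\tau^{1-m}$ boxes with side $s$ in a null direction of $A$ and side $\tau s$ in the other directions. For small $s$, (6.10) applies with $b=K\tau^2s^2$. It gives $\phi_s(x)\le K\tau^{1-m+(m+1)\kappa}=K\tau^{2/(m+2)}$. Let $\tau\to0$. This proves (6.11), and with it (6.8).

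*Step 4: conclusion.* Let $\mathcal K$ be a compact family of convex bodies. Cover it by finitely many neighbourhoods from (6.8), and use (i) and Step 1. We obtain
$$\limsup_na_n^{-1}E\sup_{\mathcal K}Z_n\le c_*\max_{\mathcal K}\Omega.\tag{6.12}$$
Applied to the family defining $a_n$, this shows that $c_*>0$.

For $0<\tau\le\alpha/2$ let
$$\mathcal K_\tau=\{C\in\mathbb C:F(C)\ge\alpha-\tau,\ \mu\,\mathrm{Leb}(C)\le\alpha+\tau\}.$$
This family is compact, since its members have bounded volume and contain a ball of fixed radius in a fixed bounded region. As $\tau\downarrow0$ it decreases to the family of convex subsets of $\Gamma$ with volume $\mathrm{Leb}(B)$. Let $\mathcal K$ be the part of $\mathcal K_\tau$ at distance at least $\delta$ from $\mathcal E$. By the two facts about $\Omega$, we can fix $\tau$ so that $\max_{\mathcal K}\Omega<\Omega(B)$. By the GC-property, all the near-maximizers in the lemma lie in $\mathcal K_\tau$ with probability tending to one.

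Thin $\Pi_n$ to intensity $nf$, and then add or delete points to obtain a sample of size $n$. The expected number of points added or deleted is $O(n^{1/2})$. Up to this number, $nF_n(C)\le\Pi_n(C)$ for all $C$, with equality for $C\subset\Gamma$.

Pass to a subsequence along which the upper limit in (6.7) is attained. By (i) and Step 1, both in mean and in probability,
$$nH_n(t_n)\ge n\mu t_n+(c_*\Omega(B)-o(1))a_n.$$
By (6.12), all $C\in\mathcal K\cap\mathbb C_{t_n}$ satisfy
$$nF_n(C)\le n\mu t_n+\big(c_*\max_{\mathcal K}\Omega+o_P(1)\big)a_n.$$
Since $c_*>0$ and $a_n/n^{1/2}\to\infty$, both assertions follow. □

**Proof of Theorem 4.2.** Ellipsoids form a VC-class, so $\nu_n$ converges weakly to $G$ on them and $\xi_n$ is bounded in $L^2$. Multiples of an ellipsoid are taken about its centre.

The ellipsoids lying in the interior of $\Gamma$ are dense in $\mathcal E$. Indeed, write $E\in\mathcal E$ as $z+AB$ with $A$ positive definite. For $0<\tau<1$ the ellipsoid $(1-\tau)z+((1-\tau)A+\tau\,\mathrm{Id})B$ lies in the interior of $\Gamma$. By Minkowski's determinant inequality its volume is at least that of $E$, and we shrink it to the right volume.

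Fix a small $\delta>0$, and call $E\in\mathcal E$ *interior* if $(1+2\delta)E\subset\Gamma$. Let $E_t$ be the multiple of $E$ with volume $t$. For $t$ close to $V(\alpha)$ put
$$\mathbb D(E,t)=\{C\in\mathbb C_t:(1-\delta)E_t\subset C\subset(1+\delta)E_t\},\qquad T_n(E,t)=\max_{C\in\mathbb D(E,t)}F_n(C).$$

Any two members of $\mathcal E$ are related by a volume-preserving affine map, and $f$ is constant on $\Gamma$. So the mean of $T_n(E,t)$ has the same value $b_n(t)$ for all interior $E$. For the other $E$ it is at most $b_n(t)$. Indeed, since $f\le\mu$, the image of the sample in $(1+\delta)E_t$ can be coupled to a subset of the sample near an interior ellipsoid.

For interior $E$, the count $n(T_n(E,t)-F_n((1-\delta)E_t))$ depends only on the points in the shell $(1+\delta)E_t\setminus(1-\delta)E_t$. After rescaling, it is the same function of these points for all $t$, and it changes by at most one when a point is added. The points are uniform in the shell. Their number is binomial, with success probability $\mu t((1+\delta)^d-(1-\delta)^d)$. Coupling these binomials gives
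$$b_n(t')-b_n(t)=\mu(t'-t)(1+O(\delta)).\tag{6.13}$$

Choose $\mathcal E_\delta\subset\mathcal E$, with at most $\delta^{-K}$ members, that contains a Hausdorff $c\delta$-net of $\mathcal E$ and one of the interior ellipsoids. Let $t_n\to V(\alpha)$. If $c$ is small, Lemma 6.2 shows that with probability tending to one all its near-maximizers lie in $\bigcup_{E\in\mathcal E_\delta}\mathbb D(E,t_n)$.

Apply Lemma 6.1 with $Q=E$, for each $E\in\mathcal E_\delta$. It gives
$$n^{1/2}(T_n(E,t_n)-b_n(t_n))\le\nu_n(E)+\zeta,\tag{6.14}$$
and, for interior $E$, the reverse inequality with $-\zeta$ in place of $\zeta$. Here $\zeta\ge0$ has mean at most $K(\delta\log(1/\delta))^{1/2}+o(1)$.

The interior members of $\mathcal E_\delta$ become dense in $\mathcal E$ as $\delta\to0$. Hence
$$n^{1/2}(H_n(t_n)-b_n(t_n))-\xi_n\to0\tag{6.15}$$
in probability, as first $n\to\infty$ and then $\delta\to0$. The variances of these variables are bounded, so their means also tend to zero. Subtracting the means gives
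$$Y_n(t_n)=\xi_n-E\xi_n+o_P(1).$$

Now compare the means in (6.15) for two sequences with $t_n'-t_n=O(n^{-1/2})$, and use (6.13). This gives
$$\bar H_n(t_n')-\bar H_n(t_n)=\mu(t_n'-t_n)+o(n^{-1/2}).$$
Since $\bar V_n(\alpha)\to V(\alpha)$, it follows that $\bar H_n(\bar V_n(\alpha))=\alpha+o(n^{-1/2})$. So (6.4) holds with $\zeta_n=\xi_n-E\xi_n$, which proves the expansion of $\bar q_n(\alpha)$. The first assertion of Lemma 6.2, with $t_n=\bar V_n(\alpha)$, gives $n^{1/2}(V(\alpha)-\bar V_n(\alpha))\to\infty$. This completes the proof of (a).

Next consider the minimum volume ellipsoid. Rescaling an interior ellipsoid that nearly maximizes $\nu_n$ shows that
$$\mu n^{1/2}(V_n^e(\alpha)-V(\alpha))\le-\xi_n+o_P(1).$$
By the GC-property, $Q_n^e(\alpha)$ lies in each $\mathcal K_\tau$ with probability tending to one. Its distance to $\mathcal E$ is therefore $o_P(1)$, and $\nu_n(Q_n^e(\alpha))\le\xi_n+o_P(1)$. Moreover,
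$$\alpha\le F_n(Q_n^e(\alpha))\le\mu V_n^e(\alpha)+n^{-1/2}\nu_n(Q_n^e(\alpha)).$$
So both preceding inequalities are equalities up to $o_P(1)$. Together with (a) this proves (b).

Finally, fix $\tau>0$. Consider the levels $\bar V_n(\alpha)+yn^{-1/2}/\mu$, with $y$ in a large finite grid of mesh $\tau$. Let $t$ be the smallest of them that is at least $V_n(\alpha)$. By (6.4), with probability close to one, $Q_n(\alpha)\in\mathbb C_t$ and
$$F_n(Q_n(\alpha))\ge H_n(t)-2\tau n^{-1/2}.$$
Apply Lemma 6.2, (6.14) and (6.15) at each of the finitely many levels. For small $\delta$, with probability close to one, $Q_n(\alpha)$ is within $K\delta$ of some $E\in\mathcal E$ with $\nu_n(E)\ge\xi_n-3\tau$.

Thus $Q_n(\alpha)$ and $Q_n^e(\alpha)$ are both within $o_P(1)$ of ellipsoids that maximize $\nu_n$ over $\mathcal E$ up to $o_P(1)$. The family $\mathcal E$ is compact, and $G$ is continuous on it with the unique maximizer $E^*$. The argmax theorem, applied to this pair of ellipsoids, gives (c). □
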